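\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem*{assA}{Assumption A}
\newtheorem*{assB}{Assumption B}
\newtheorem*{assC}{Assumption C}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem*{example*}{Example}
\newcommand{\HH}{\mathscr{H}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbb{G}_n}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\osc}{\operatorname{osc}}

\begin{document}
\title{Uniform Local Asymptotic Normality of Concave Extended Linear Models with a Compact Hessian}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove local asymptotic normality for convex M-estimation with an infinite-dimensional parameter and a possibly non-differentiable loss of a linear predictor. The quadratic expansion holds uniformly on balls, which is stronger than Mosco convergence. The same expansion holds for the recentered Young--Fenchel conjugate of the objective function. This controls global minimizers even when the limiting quadratic is unbounded below. It gives a Bahadur representation in Hilbert norm and the limit law of the likelihood ratio statistic under finitely or infinitely many convex constraints. On a bounded convex subset of a Hilbert space, no penalty, entropy bound or eigenvalue decay rate is needed. For more general convex function classes, a Donsker condition is needed only on the losses and not on the scores. Two counterexamples show that our smoothness exponent and our class of functionals are sharp.
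\end{abstract}

\section{Introduction}

This paper strengthens the local asymptotic normality (LAN) theorem of Takanashi \cite{Tak} for losses of a linear predictor. The stronger form yields limit laws for estimators and tests when the Hessian has no bounded inverse.

Let $\HH$ be a real separable Hilbert space and let $\Theta\subset\HH$ be bounded, closed and convex. We observe independent copies $Z_1,\dots,Z_n$ of $Z=(X,Y)$, where $X\in\HH$ and $\|X\|\le1$, and consider
\[
\hat\theta_n\in\arg\min_{\theta\in\Theta}F_n(\theta),\qquad
F_n(\theta)=\frac1n\sum_{i=1}^n\rho(Z_i,\ip{X_i}{\theta})+J_n(\theta).
\]
The loss $\rho(z,\cdot)$ is convex. The penalty $J_n\ge0$ is convex, lower semi-continuous (l.s.c.) and uniformly $o(n^{-1/2})$, and it may be zero. The unpenalized population risk has a unique minimizer $\theta_0$, which is interior to $\Theta$. We call this the \emph{Hilbert model}.

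\begin{example*}[$L_1$ regression]
Let $Y=\ip X{\theta_0}+\varepsilon$ and $\rho(z,u)=|y-u|$. The error $\varepsilon$ is independent of $X$, has median zero, and has a Lipschitz density $p$ with $p(0)>0$. The operator $\Sigma=\E[X\otimes X]$ is injective. Taking $X$ to be a feature vector gives median regression with a bounded kernel.
\end{example*}

Put $H_n(h)=n[F_n(\theta_0+h/\sqrt n)-F_n(\theta_0)]$, with value $+\infty$ outside the parameter set. Proposition 9 of \cite{Tak} states that $H_n$ Mosco-converges in law to
\[
Q_0(h)=\ip Wh+\tfrac12\ip{Vh}h .
\]
Here $V$ is the Hessian of the risk and $W$ is the Gaussian limit of the normalized score $W_n$. In the example, $V=2p(0)\Sigma$ is compact and $W\sim N(0,\Sigma)$. The minimum of $Q_0$ over the first $k$ eigendirections is distributed as $-\chi^2_k/(4p(0))$. In infinite dimensions, therefore, $\inf Q_0=-\infty$ almost surely, and no argmin theorem applies to $H_n$. In fact the asymptotic normality asserted in \cite[Corollary 11]{Tak} can fail under the assumptions made there, even along an eigenvector of $V$ (Proposition \ref{prop:sharp}).

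We subtract the divergent minimum and pass to the conjugate:
\begin{equation}\label{eq:sharp0}
H_n^\sharp(h)=\min_tH_n(t)-\min_t\{H_n(t)+\ip{Vh}t\}=H_n^*(-Vh)-H_n^*(0).
\end{equation}
Both minima run over the whole parameter set. Our results for the Hilbert model are as follows.
\begin{enumerate}
\item Both $H_n(h)$ and $H_n^\sharp(h)$ equal $\ip{W_n}h+\frac12\ip{Vh}h+o_P(1)$, uniformly on every ball of $\HH$ (Theorem \ref{thm:main}).
\item Every approximate minimizer satisfies $\|\sqrt n\,V(\hat\theta_n-\theta_0)+W_n\|=o_P(1)$ (Corollary \ref{cor:an}). Thus $\sqrt n\ip{\hat\theta_n-\theta_0}{\theta^*}$ is asymptotically normal for every $\theta^*$ in the range of $V$. This can fail for each $\theta^*$ outside the range (Proposition \ref{prop:sharp}).
\item The likelihood ratio statistic for a convex hypothesis on $V\theta$ has an explicit limit, which includes the usual chi-square and one-sided laws (Proposition \ref{prop:lr}).
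\end{enumerate}
We prove these statements for convex classes of predictors that need not be Hilbertian. The proposition in \cite{Tak} is stated for an arbitrary convex criterion, whereas we require a scalar predictor. We also require nondegenerate noise and a quadratic remainder for the conditional mean of the score. The exponent two in that remainder cannot be lowered.

For finite-dimensional parameters see \cite{Pol,Gey,Bru}. In infinite dimensions, limit laws for smooth losses are given in \cite{Hab,CS,San,TZ}. The closest of these is Sancetta \cite{San}, who minimizes over a ball of a kernel space. His main conditions include two derivatives of the loss and kernel expansion coefficients of order $k^{-2\eta}$ with $\eta>1$. Quantile losses have been treated by smoothing \cite{SSD} and by series of restricted length \cite{CVC}. General semiparametric theory \cite{She,MV,CLV} includes the quadratic expansion of a profile likelihood for a finite-dimensional target, but it assumes equicontinuity of an empirical process indexed by \emph{scores} or linearization remainders. This is costly when the score jumps. For a H\"older ball of order $s$ in dimension $d$, the usual bracketing argument for sign scores needs $s>d$. Our theorem covers all $s>d/2$, and in the Hilbert model it needs no condition on the spectrum.

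The proof uses leave-one-out stability. The double centering of the variance is taken from Chen, Syrgkanis and Austern \cite{CSA}. They assume that deleting one observation changes the score by $o(n^{-1/2})$ in $L_2$. For a sign score this asks the predictor to change by $o(n^{-1})$ in $L_1$. We need only a change of $o(n^{-1/2})$ in $L_2$ for the predictor, and we prove it for an auxiliary estimator penalized towards the truth. The links between strong convexity, stability and the generalization gap are familiar from \cite{BE}. The description of one observation by a scalar multiplier is familiar from \cite{EK}. Uniformity on infinite-dimensional balls comes from Grothendieck's theorem.

Section 2 sets out the general model and the tools. Section 3 contains the LAN theorem and its consequences. The leave-one-out estimates and the counterexamples are proved in the Appendix.

\subsection*{Notations}
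We write $\rightsquigarrow$ for convergence in law. The symbol $P$ denotes integration over a fresh copy of $Z$ with the data held fixed, $P_n$ is the empirical measure, and $\G=\sqrt n(P_n-P)$. The norm of $\HH$ is $\|\cdot\|$ and that of $L_2(P)$ is $\|\cdot\|_2$. Constants $C$ do not depend on $n$ and may change from line to line. Observations take values in standard Borel spaces.

\section{Mosco Convergence and Conjugation}

Proper l.s.c.\ convex functions $g_n$ on $\HH$ \emph{Mosco-converge} to $g$ if two conditions hold. First, $\liminf g_n(h_n)\ge g(h)$ whenever $h_n\to h$ weakly. Second, each $h$ is the norm limit of some $h_n$ with $g_n(h_n)\to g(h)$. Weakly convergent sequences are bounded, so uniform convergence on balls to a continuous convex function implies Mosco convergence. Mosco convergence of $g_n$ to $g$ is equivalent to that of the conjugates $g_n^*$ to $g^*$ \cite{Mos}.

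To define the conjugate process in general, we measure each predictor by its deviation $f$ from the (pseudo-)true predictor.

\begin{defn}[Model]\label{def:model}
A model consists of the following.
\begin{enumerate}
\item A convex set $\FF$ of measurable functions of $x$ with values in a bounded interval $U=(-B,B)$. The $L_2(P)$ distance is a metric on $\FF$, under which $\FF$ is compact and each map $f\mapsto f(x)$ is continuous.
\item A measurable map $x\mapsto\phi(x)\in\HH$ with $\|\phi\|\le1$, and a number $r>0$, such that $f_h=\ip{\phi(\cdot)}h$ belongs to $\FF$ whenever $\|h\|\le r$.
\item A measurable loss $\ell(z,u)$, finite and convex in $u\in\mathbb R$, with $\ell(z,0)=0$. Put $\ell_f(z)=\ell(z,f(x))$. The risk $F_0(f)=P\ell_f$ is finite on $\FF$ and is minimized at $f=0$.
\item Nonrandom convex l.s.c.\ penalties $J_n\ge0$ on $\FF$ with $\sup J_n=o(n^{-1/2})$.
\end{enumerate}
The empirical objective function is $F_n(f)=P_n\ell_f+J_n(f)$.
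\end{defn}

Thus $\HH$ indexes the directions along which we expand, and $\FF$ may be much larger. The Hilbert model is the case $\phi(x)=x$, $\FF=\{f_{\theta-\theta_0}:\theta\in\Theta\}$ and
\[
\ell(z,u)=\rho(z,\ip x{\theta_0}+u)-\rho(z,\ip x{\theta_0}).
\]
Indeed, uniqueness of $\theta_0$ makes the compact operator $\Sigma=\E[X\otimes X]$ injective. The $L_2(P)$ topology on $\Theta$ is then the weak topology, which is compact.

We use three tools. The first is the convexity lemma \cite{Pol}: if random convex functions on $\mathbb R^k$ converge pointwise in probability to a finite nonrandom function, then they converge uniformly on compact sets in probability.

The second is symmetrization followed by contraction \cite[Lemma 6.3 and Theorem 4.12]{LT}. Let $\HH_0\subset\HH$ be bounded. Suppose $g(z,\cdot)$ vanishes at $0$ and is $c(z)$-Lipschitz on an interval containing $0$ and all $f_h(x)$, $h\in\HH_0$. With independent random signs $\epsilon_i$,
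\begin{equation}\label{eq:contr}
\E\sup_{h\in\HH_0}\{\G g(\cdot,f_h)\}^2\le16\,\E\sup_{h\in\HH_0}\Big\langle n^{-1/2}\sum_i\epsilon_ic(Z_i)\phi(X_i),h\Big\rangle^2 .
\end{equation}
The right side is at most $16\,Pc^2\,\sup_{\HH_0}\|h\|^2$.

The third tool bounds a Hilbert norm by an average of scalar quantities.

\begin{lem}[Grothendieck, Pietsch]\label{lem:groth}
Let $\chi$ be a bounded measurable $\HH$-valued function of $x$. There is a Borel probability measure $\mu$ on $\{\gamma:|\gamma(x)|\le2\|\chi(x)\|\text{ a.e.}\}$, with the weak topology of $L_2(P)$, such that
\[
\|P[f\chi]\|\le\int|P[\gamma f]|\,\mu(d\gamma)\qquad\text{for all bounded measurable }f .
\]
\end{lem}

\begin{proof}
The map $f\mapsto P[f\chi]$ from $L_1(\|\chi\|\,dP)$ to $\HH$ has norm at most one. By Grothendieck's theorem it is absolutely summing with constant at most $K_G<2$ \cite[Chapter 3]{DJT}. Pietsch's theorem \cite[Theorem 2.12]{DJT} gives a probability measure $\mu'$ on the weak$^*$ unit ball of $L_\infty(\|\chi\|\,dP)$ with $\|P[f\chi]\|\le2\int|P[f\varphi\|\chi\|]|\,\mu'(d\varphi)$. Take $\gamma=2\varphi\|\chi\|$.
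\end{proof}

\section{Local Asymptotic Normality}

\subsection{Second Order Differentiability}

Let $\psi(z,u)$ be the right derivative of $\ell(z,u)$ in $u$, and let $m(x,u)=\E[\psi(Z,u)\mid X=x]$. We ask for differentiability of $m$ only.

\begin{assA}
There are constants $K<\infty$ and $0<\kappa<B$ and a function $w\ge\kappa$ such that, for all $x$ and all $u,v\in U$,
\[
|m(x,u)-m(x,v)|\le K|u-v|,\qquad|m(x,u)-m(x,0)-w(x)u|\le Ku^2 .
\]
\end{assA}

The next assumption allows the score to be rough within a range of values, provided both ends of that range are reached with positive probability.

\begin{assB}
$\E\psi(Z,0)^2<\infty$, and there are numbers $a_-<0<a_+$ and a measurable set $E_0$ with the following properties.
\begin{enumerate}
\item If $z\in E_0$, then $a_-\le\psi(z,\cdot)\le a_+$ on $U$. If $z\notin E_0$, then $\psi(z,\cdot)$ is $K$-Lipschitz on $U$.
\item $\Pr\{\psi(Z,\kappa)\le a_-\mid X\}\ge\kappa$ and $\Pr\{\psi(Z,-\kappa)\ge a_+\mid X\}\ge\kappa$.
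\end{enumerate}
\end{assB}

\begin{example*}[$L_1$ regression, continued]
Here $\psi(z,u)=2\cdot1\{\varepsilon\le u\}-1$. Both assumptions hold with $w=2p(0)$, $a_\pm=\pm1$, $E_0$ the whole space and $\kappa$ small. Other quantiles are handled in the same way. So are conditional error densities that are uniformly bounded, uniformly Lipschitz at zero and bounded below at zero. For Lipschitz scores, such as those of least squares, Huber and logistic regression, one takes $E_0=\emptyset$.
\end{example*}

We record some consequences. Assumption A gives $w\le K$. For an interval $I$, let $\osc(z,I)$ be the diameter of $\bigcup_{u\in I\cap U}\partial\ell(z,u)$. Since $\psi$ is monotone in $u$,
\begin{equation}\label{eq:osc}
\E[\osc(Z,I)\mid X=x]\le K|I|,\qquad\osc(z,U)\le C .
\end{equation}
In particular $\bar\psi(z)=\sup_U|\psi(z,\cdot)|$ is square integrable. Optimality of $f=0$ gives $P[m(\cdot,0)f]\ge0$ on $\FF$. Taking $f=\pm f_h$ shows that $\E[\psi(Z,0)\phi(X)]=0$. Also $|m(x,u)-m(x,0)|\ge\kappa|u|/2$ for $u\in U$ with $|u|\le\kappa/(2K)$. Because $m(x,\cdot)$ is monotone and $U$ is bounded, there is $c_0>0$ with
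\begin{equation}\label{eq:growth}
F_0(f)\ge c_0\|f\|_2^2\qquad(f\in\FF).
\end{equation}

\subsection{LAN}

Our only complexity condition concerns the losses.

\begin{assC}
$\sup_n\E\sup_{f\in\FF}(\G\ell_f)^2<\infty$, and $\sup_{\|f\|_2\le s_n}|\G\ell_f|=o_P(1)$ whenever $s_n\downarrow0$.
\end{assC}

\begin{lem}\label{lem:C}
Under Assumptions A and B, Assumption C holds if $\{\ell_f:f\in\FF\}$ is a Donsker class. It always holds in the Hilbert model.
\end{lem}

\begin{proof}
The losses have the square integrable envelope $B\bar\psi$, and $P\ell_f^2\le P[\bar\psi^2f^2]\to0$ as $\|f\|_2\to0$. For a Donsker class the second condition thus follows from asymptotic equicontinuity, and the first from \cite[Lemma 2.3.11 and Theorem 2.14.5]{VW}.

In the Hilbert model, \eqref{eq:contr} with $c=\bar\psi$ gives the first condition. Let $\pi_k$ project on the first $k$ eigenvectors of $\Sigma$, whose eigenvalues are $v_1\ge v_2\ge\dots>0$. Splitting the inner product in \eqref{eq:contr} along $\pi_k$ gives
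\[
\E\sup_{\|f\|_2\le s}(\G\ell_f)^2\le Cs^2/v_k+C\,\E[\bar\psi(Z)^2\|X-\pi_kX\|^2].
\]
Let $s\to0$ and then increase $k$.
\end{proof}

Define
\[
Tf=P[wf\phi],\qquad Vh=Tf_h,\qquad W_n=\frac1{\sqrt n}\sum_{i=1}^n\psi(Z_i,0)\phi(X_i).
\]
The operator $V$ is positive and of trace class. By the central limit theorem in $\HH$, $W_n\rightsquigarrow W\sim N(0,A)$, where $A=P[\psi(\cdot,0)^2\phi\otimes\phi]$. Put
\begin{align*}
Q_n(h)&=\ip{W_n}h+\tfrac12\ip{Vh}h,\\
H_n(h)&=n[F_n(f_h/\sqrt n)-F_n(0)],\\
H_n^\sharp(h)&=\min_{f\in\FF}nF_n(f)-\min_{f\in\FF}\{nF_n(f)+\sqrt n\ip{Tf}h\}.
\end{align*}
In the Hilbert model $Tf_{\theta-\theta_0}=V(\theta-\theta_0)$, so this agrees with \eqref{eq:sharp0}.

\begin{thm}[Uniform LAN]\label{thm:main}
Under Assumptions A--C, for every $M<\infty$,
\begin{enumerate}
\item $\sup_{\|h\|\le M}|H_n(h)-Q_n(h)|\to0$ in probability;
\item $\sup_{\|h\|\le M}|H_n^\sharp(h)-Q_n(h)|\to0$ in probability.
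\end{enumerate}
\end{thm}

In the Hilbert model the first statement implies that $H_n$ Mosco-converges in law to $Q_0$. The second statement is the harder one, and it needs an auxiliary process.

Let $n\ge4$, let $S\subset\{1,\dots,n\}$ with $|S|\ge n-2$, and let $\gamma$ be a nonrandom bounded function of $x$. Set
\begin{align*}
R^\gamma(f)&=nJ_n(f)+\sqrt n\|f\|_2^2-\sqrt n\,P[\gamma f],\\
G_S^\gamma(f)&=\sum_{i\in S}\ell_f(Z_i)+R^\gamma(f).
\end{align*}
By compactness and strong convexity, $G^\gamma_S$ has a unique minimizer $f_S^\gamma$ in $\FF$. It depends continuously on the convex function $f\mapsto\sum_S\ell_f(Z_i)-\sqrt nP[\gamma f]$, viewed in $C(\FF)$. Hence it is jointly measurable in the data and in $\gamma$, with the topology of Lemma \ref{lem:groth}. We omit $S$ when it is the full sample. From now on, constants $C$ may depend on a fixed bound for $\sup|\gamma|$, and $o(1)$ terms are uniform over all $\gamma$ obeying that bound. Let
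\[
\Delta_S=1+n\sup J_n+\sup_{f\in\FF}\Big\{\frac{|S|}2F_0(f)-\sum_{i\in S}\ell_f(Z_i)\Big\},\qquad\delta_n=\frac{\max_S\E\Delta_S}{\sqrt n}.
\]

\begin{lem}\label{lem:loc}
We have $\delta_n\to0$, and
\[
\min G_S^\gamma\ge-C\Delta_S,\qquad n\|f_S^\gamma\|_2^2+nF_0(f_S^\gamma)\le C\Delta_S .
\]
Deleting the term $\sqrt n\|f\|_2^2$ changes $\min G^\gamma$ by at most $C\Delta/\sqrt n$.
\end{lem}

\begin{proof}
By \eqref{eq:growth}, the supremum over $f$ in $\Delta$, divided by $\sqrt n$, lies between $0$ and $\sup_f\{|\G\ell_f|-\frac12c_0\sqrt n\|f\|_2^2\}$. Splitting at $\|f\|_2=n^{-1/8}$ and using Assumption C, this bound tends to zero in probability. It is bounded in $L_2$, so its mean tends to zero. The same applies to samples of size $n-1$ and $n-2$, whence $\delta_n\to0$.

Next, \eqref{eq:growth} gives $\sqrt n|P[\gamma f]|\le nF_0(f)/8+C$. Therefore
\[
G_S^\gamma(f)-\sqrt n\|f\|_2^2\ge nF_0(f)/8-C\Delta_S,\qquad G^\gamma_S(0)\le\Delta_S .
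\]
This proves the displayed bounds. It also shows that a minimizer $f'$ of $G^\gamma-\sqrt n\|\cdot\|_2^2$ has $\sqrt n\|f'\|_2^2\le C\Delta/\sqrt n$, which gives the last claim.
\end{proof}

The next two lemmas are proved in the Appendix. The first linearizes the auxiliary estimator. The second bounds its response to a tilt $\gamma$, which need not be a direction of the model.

\begin{lem}\label{lem:lin}
$\E\big\|W_n+\sqrt n\,Tf^\gamma-P[\gamma\phi]\big\|=o(1)$.
\end{lem}

\begin{lem}\label{lem:resp}
The variable $b_\gamma=\sqrt n\,P[\gamma(f^\gamma-f^0)]$ is nonnegative, and
\[
\E b_\gamma\le16K\kappa^{-2}\|\gamma\|_2^2+o(1).
\]
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For the first statement, let $g(z,u)=\ell(z,u)-u\psi(z,0)$ and $\|h\|\le M$. Assumption A gives
\[
nPg(\cdot,f_h/\sqrt n)=\tfrac12\ip{Vh}h+O(n^{-1/2}).
\]
On $I_n=[-M/\sqrt n,M/\sqrt n]$ the function $g(z,\cdot)$ has Lipschitz constant $c_n(z)=\osc(z,I_n)$, and $Pc_n^2\to0$ by \eqref{eq:osc}. By \eqref{eq:contr}, $\sup_h\sqrt n|\G g(\cdot,f_h/\sqrt n)|=o_P(1)$. Finally, convexity gives $n|J_n(f_h/\sqrt n)-J_n(0)|\le(M/r)\sqrt n\sup J_n\to0$. This proves the first statement.

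For the second, put $\mathcal E(f)=G^0(f)-\min G^0$ and $\gamma_h=-wf_h$, and define
\[
\tilde H(h)=\min G^0-\min G^{\gamma_h}=\max_{f\in\FF}\{-\sqrt n\ip{Tf}h-\mathcal E(f)\}.
\]
By Lemma \ref{lem:loc}, $\sup_{\|h\|\le M}|\tilde H-H_n^\sharp|\le C\Delta/\sqrt n=o_P(1)$. It suffices to treat $\tilde H$.

This function is convex, vanishes at $0$, and has the subgradient $-\sqrt nTf^{\gamma_h}$ at $h$. Since $P[\gamma_h\phi]=-Vh$, Lemma \ref{lem:lin} gives
\[
\E|\tilde H(h)-Q_n(h)|\le\|h\|\int_0^1\E\big\|\sqrt nTf^{\gamma_{th}}+W_n+tVh\big\|\,dt\to0 .
\]
Apply the convexity lemma to $\tilde H-\ip{W_n}\cdot$. It shows that $\tilde H-Q_n\to0$ in probability, uniformly on bounded subsets of each finite-dimensional subspace.

It remains to control the other directions. For every $f\in\FF$, the inequality $G^\gamma(f^\gamma)\le G^\gamma(f)$ gives $\sqrt nP[\gamma(f-f^\gamma)]\le\mathcal E(f)$. Using both $\gamma$ and $-\gamma$, we get
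\begin{equation}\label{eq:weak}
\sqrt n\,|P[\gamma(f-f^0)]|\le\mathcal E(f)+b_\gamma+b_{-\gamma}.
\end{equation}
Fix $\eta\in(0,\frac12)$ and an orthogonal projection $\pi$ of finite rank, and write $\pi^\perp=I-\pi$. Let $\mu$ be the measure of Lemma \ref{lem:groth} for $\chi=(M/\eta)w\pi^\perp\phi$. Integrating \eqref{eq:weak} gives, for all $f\in\FF$ at once,
\[
M\sqrt n\,\|\pi^\perp T(f-f^0)\|\le\eta\,\mathcal E(f)+\eta\,\Xi,\qquad\Xi=\int(b_\gamma+b_{-\gamma})\,\mu(d\gamma).
\]
By Lemma \ref{lem:resp}, $\limsup_n\E\Xi\le128K\kappa^{-2}P\|\chi\|^2$. Choose $\pi$ so that this bound is at most $1$ and $\|V-\pi V\pi\|\le\eta$. This is possible by dominated convergence and compactness of $V$. For $\|h\|\le M$, split $h=\pi h+\pi^\perp h$ in the definition of $\tilde H$ to obtain
\[
(1+\eta)\tilde H\Big(\frac{\pi h}{1+\eta}\Big)-\eta\Xi\le\tilde H(h)+\sqrt n\ip{Tf^0}{\pi^\perp h}\le(1-\eta)\tilde H\Big(\frac{\pi h}{1-\eta}\Big)+\eta\Xi .
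\]
Uniformly in such $h$, the finite-dimensional result gives
\[
(1\pm\eta)\tilde H\Big(\frac{\pi h}{1\pm\eta}\Big)=\ip{W_n}{\pi h}+\frac{\ip{V\pi h}{\pi h}}{2(1\pm\eta)}+o_P(1).
\]
Also $\|\sqrt nTf^0+W_n\|=o_P(1)$ by Lemma \ref{lem:lin}. Hence
\[
\sup_{\|h\|\le M}|\tilde H(h)-Q_n(h)|\le\eta\{\Xi+M^2(1+\|V\|)\}+o_P(1).
\]
Since $\eta$ is arbitrary, Markov's inequality completes the proof.
\end{proof}

The theorem also gives a Mosco limit that has a minimizer. Consider the profile process
\[
\Pi_n(a)=\inf\{n[F_n(f)-\min F_n]:\ f\in\FF,\ \sqrt nTf+W_n=a\},\qquad a\in\HH .
\]
It is proper, convex and l.s.c., and $\Pi_n^*(h)=\ip{W_n}h+H_n^\sharp(-h)$. Thus $\Pi_n^*(h)\to\frac12\ip{Vh}h$ in probability, uniformly on balls. Passing to almost surely convergent subsequences, we see that $\Pi_n$ Mosco-converges in probability to $\frac12\|V^{-1/2}a\|^2$, read as $+\infty$ off the range of $V^{1/2}$. Uniformity gives norm convergence of the minimizers as well.

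\begin{cor}[Asymptotic Normality]\label{cor:an}
Under Assumptions A--C, let $\hat f_n\in\FF$ be any estimator with $F_n(\hat f_n)\le\min F_n+o_P(1/n)$. Then
\[
\|\sqrt n\,T\hat f_n+W_n\|=o_P(1),\qquad\sqrt n\,T\hat f_n\rightsquigarrow N(0,A)\ \text{ in }\HH .
\]
In the Hilbert model $T\hat f_n=V(\hat\theta_n-\theta_0)$, and Assumptions A and B suffice.
\end{cor}

\begin{proof}
We have $H_n^\sharp(h)\ge-\sqrt n\ip{T\hat f_n}h-o_P(1)$, with a remainder that does not depend on $h$. Maximizing over $\|h\|=\eta$ and using Theorem \ref{thm:main} gives $\eta\|\sqrt nT\hat f_n+W_n\|\le\frac12\eta^2\|V\|+o_P(1)$ for every $\eta>0$.
\end{proof}

\begin{example*}[$L_1$ regression, continued]
Whatever the spectrum of $\Sigma$, and with or without a penalty,
\[
\sqrt n\,\Sigma(\hat\theta_n-\theta_0)\rightsquigarrow N\big(0,\Sigma/(4p(0)^2)\big)\quad\text{in }\HH .
\]

For a case that is not Hilbertian, let $Y=\beta_0X'+g_0(X'')+\varepsilon$, where $X'$ is real and bounded and $X''$ has support $[0,1]^d$. Minimize over $\beta$ in a compact interval and $g$ in a closed H\"older ball of order $s>d/2$, with $(\beta_0,g_0)$ interior. The losses have bracketing entropy $O(\eta^{-d/s})$, so they form a Donsker class. Suppose $\E[X'\mid X'']$ lies in the H\"older space and $v=\E\operatorname{Var}(X'\mid X'')>0$. Take $\HH=\mathbb R$ and $\phi$ proportional to $X'-\E[X'\mid X'']$. Then $Tf$ is proportional to $\beta-\beta_0$, and
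\[
\sqrt n(\hat\beta_n-\beta_0)\rightsquigarrow N\big(0,1/(4p(0)^2v)\big).
\]
\end{example*}

Neither the remainder in Assumption A nor the factor $V$ in the corollary can be improved. The proof is in Appendix A.4.

\begin{prop}\label{prop:sharp}
\begin{enumerate}
\item Let $1<q<2$. There is an unpenalized Hilbert model satisfying Assumptions A--C, except that $Ku^2$ is replaced by $K|u|^q$, in which $\sqrt n\ip{\hat\theta_n-\theta_0}{e_1}\to-\infty$ in probability for an eigenvector $e_1$ of $V$. Its loss has a continuous second derivative with values in $[\frac12,\frac32]$.
\item Let $V$ be a positive injective operator of trace one, and let $\theta^*$ lie outside its range. There is a Hilbert model with Hessian $V$, satisfying Assumptions A--C, in which $\sqrt n\ip{\hat\theta_n-\theta_0}{\theta^*}$ is not tight.
\end{enumerate}
\end{prop}

\subsection{Likelihood Ratio Test Statistic}

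Let $L$ be a bounded operator from $\HH$ to a separable Hilbert space $\mathscr K$. Let $\mathcal C\subset\mathscr K$ be a closed convex set containing $0$, with support function $\sigma\ge0$. The statistic for the hypothesis $LTf\in\mathcal C$ is
\[
\Lambda_n=n\Big[\min_{f\in\FF,\ LTf\in\mathcal C}F_n(f)-\min_{f\in\FF}F_n(f)\Big].
\]
We use the following constraint qualification: for some $\kappa_0>0$,
\begin{equation}\label{eq:cq}
\sigma(c)+\|V^{1/2}L^*c\|\ge\kappa_0\|c\|\qquad(c\in\mathscr K).
\end{equation}
It holds if $\mathscr K=\mathbb R^k$ and $LVL^*$ is invertible. It also holds, in any dimension, if $LVL^*$ is injective and $\mathcal C$ has an interior point. In that case $LV^{1/2}$ has dense range, so $\mathcal C$ contains a ball of some radius $r'$ about a point $LV^{1/2}h$. This gives $\sigma(c)+\|h\|\|V^{1/2}L^*c\|\ge r'\|c\|$.

\begin{prop}\label{prop:lr}
Under Assumptions A--C and \eqref{eq:cq}, $\Lambda_n=\Lambda(W_n)+o_P(1)\rightsquigarrow\Lambda(W)$, where
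\[
\Lambda(y)=-\min_{c\in N_{\mathcal C}(0)}\big\{\ip y{L^*c}+\tfrac12\|V^{1/2}L^*c\|^2\big\}
\]
and $N_{\mathcal C}(0)=\{c:\sigma(c)=0\}$ is the normal cone.
\end{prop}

\begin{proof}
The constraint is enforced by adding $\sup_{\sigma(c)<\infty}\sqrt n\{\ip c{LTf}-\sigma(c)\}$ to $nF_n(f)$. The resulting Lagrangian is concave in $c$, and is convex and l.s.c.\ in $f$ on a compact convex set. The minimum and supremum can therefore be exchanged \cite{Fan}, which gives
\begin{equation}\label{eq:dual}
\Lambda_n=-\inf_c\{H_n^\sharp(L^*c)+\sqrt n\,\sigma(c)\}.
\end{equation}
Put $q_s(c,y)=\ip y{L^*c}+\frac12\|V^{1/2}L^*c\|^2+s\sigma(c)$ and $\Lambda^{(s)}(y)=-\inf_cq_s(c,y)$. Suppose $\|Ly\|\le M$ and $s\ge s_0=(M+1)/\kappa_0$. By \eqref{eq:cq} and the inequality $t^2/2\ge s_0t-s_0^2/2$, we have $q_s(c,y)\ge\|c\|-s_0^2/2$. Thus $q_s\ge1$ when $\|c\|\ge M'=1+s_0^2/2$, while $q_s(0,y)=0$.

The convex function in \eqref{eq:dual} vanishes at $0$. On $\{\|LW_n\|\le M\}$, apart from an event of vanishing probability, Theorem \ref{thm:main} shows that it is positive on the sphere of radius $M'$. Its infimum can then be taken over the ball of that radius. Since $W_n$ is tight, the theorem yields $\Lambda_n=\Lambda^{(\sqrt n)}(W_n)+o_P(1)$.

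On $\{\|Ly\|\le M\}$ the functions $\Lambda^{(s)}$, $s\ge s_0$, are $M'\|L\|$-Lipschitz. They decrease to $\Lambda$ as $s\to\infty$, because the ball is weakly compact and $q_s(\cdot,y)$ is weakly l.s.c.\ and increasing in $s$. The convergence is therefore uniform on compact sets, and $\Lambda$ is continuous. Both claims now follow from $W_n\rightsquigarrow W$.
\end{proof}

\begin{example*}[$L_1$ regression, continued]
Let $\theta_1^*,\dots,\theta_k^*$ be linearly independent elements of the range of $\Sigma$. For a true hypothesis that fixes the values $\ip\theta{\theta_j^*}$, we obtain $4p(0)\Lambda_n\rightsquigarrow\chi_k^2$. For the hypothesis $\ip\theta{\theta_1^*}\le0$, with $\theta_0$ on its boundary, the limit is $(N\vee0)^2$ with $N$ standard normal. In the partially linear model, the test of $\beta=\beta_0$ has $4p(0)\Lambda_n\rightsquigarrow\chi_1^2$ for every $s>d/2$.
\end{example*}

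\appendix
\section{Appendix}

\subsection{Leave-One-Out Estimates}

Fix $\gamma$ and drop it from the notation. Let $i\notin S$ and $S'=S\cup\{i\}$. For $a\in\mathbb R$, let $f_{S,a}$ minimize $G_S(f)+af(X_i)$. It does not depend on $Y_i$. Write
\[
u(a)=f_{S,a}(X_i),\qquad u=u(0),\qquad\hat u=f_{S'}(X_i),\qquad\Gamma=u(a_-)-u(a_+).
\]
Each of these objective functions exceeds its minimum by at least $\sqrt n$ times the squared $L_2$ distance to its minimizer. Adding two such inequalities gives
\begin{equation}\label{eq:mono}
2\sqrt n\,\|f_{S,a}-f_{S,b}\|_2^2\le(b-a)\{u(a)-u(b)\}.
\end{equation}
So $a\mapsto f_{S,a}$ is continuous and $u(\cdot)$ is nonincreasing. Apply the subdifferential sum rule to the finite convex function $\ell(Z_i,v)$ and the proper convex function $v\mapsto\inf\{G_S(f):f(X_i)=v\}$. It gives
\begin{equation}\label{eq:mult}
f_{S'}=f_{S,\alpha}\quad\text{for some }\alpha\in\partial\ell(Z_i,\hat u).
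\end{equation}
If $Z_i\in E_0$, then $\alpha\in[a_-,a_+]$. For $s\ge0$ put
\[
\Omega(s)=\osc\big(Z_i,[\min(u,\hat u)-s,\ \max(u,\hat u)+s]\big).
\]

\begin{lem}\label{lem:loo}
We have
\[
\E\|f_{S'}-f_S\|_2^2\le C\delta_n/n,\qquad\E u^2+\E\Gamma+\E|\hat u-u|\le C\delta_n/\sqrt n .
\]
Moreover, for any nonnegative $s=s(X_i)$,
\begin{equation}\label{eq:Omega}
\E[\Omega(s)\mid X_i]\le4Ks+K\,\E[\Gamma+|\hat u-u|\mid X_i].
\end{equation}
\end{lem}

\begin{proof}
The bound on $\E u^2=\E\|f_S\|_2^2$ follows from Lemma \ref{lem:loc}. Let $g=\ell(Z_i,u)-\ell(Z_i,\hat u)$. Optimality of $f_{S'}$, convexity of the loss and monotonicity of $u(\cdot)$ give
\[
g\ge G_S(f_{S'})-G_S(f_S)\ge\sqrt n\|f_{S'}-f_S\|_2^2,\qquad g\ge\alpha(u-\hat u)=|\alpha||u-\hat u| .
\]
By exchangeability and Lemma \ref{lem:loc},
\[
\E g=\E F_0(f_S)-\frac1{|S'|}\E\sum_{j\in S'}\ell_{f_{S'}}(Z_j)\le\E F_0(f_S)+\frac{\E\Delta_{S'}}{|S'|}\le\frac{C\delta_n}{\sqrt n}.
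\]
This proves the first bound.

To bound $\Gamma$, suppose $|u|\le\kappa/2$ and $\psi(Z_i,\kappa)\le a_-$. Put $v=\min\{\kappa,u(a_-)\}\ge u$. If $\hat u<\kappa$, then $\alpha\le a_-$ and so $\hat u\ge u(a_-)$. Thus $\hat u\ge v$ in all cases. If $v>u$, then $\hat u>u$ and hence $\alpha<0$, so $\ell(Z_i,\cdot)$ is nonincreasing to the left of $\hat u$. It follows that
\[
g\ge\ell(Z_i,u)-\ell(Z_i,v)\ge|a_-|(v-u)\ge\frac{|a_-|\kappa}{4B}\{u(a_-)-u\}.
\]
This also holds when $v=u$. Given $X_i$ and the other observations, the event $\psi(Z_i,\kappa)\le a_-$ has probability at least $\kappa$. Therefore
\[
\E\{u(a_-)-u\}\le C\,\E g+2B\Pr(|u|>\kappa/2)\le C\delta_n/\sqrt n .
\]
The event $\psi(Z_i,-\kappa)\ge a_+$ gives the same bound for $u-u(a_+)$. This bounds $\E\Gamma$.

If $\alpha\in[a_-,a_+]$, then $|\hat u-u|\le\Gamma$. Otherwise $|\hat u-u|\le g/\min(|a_-|,a_+)$. This bounds $\E|\hat u-u|$.

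Finally, if $Z_i\notin E_0$, then $\Omega(s)\le K(|\hat u-u|+2s)$. If $Z_i\in E_0$, then $\Omega(s)\le\osc(Z_i,[u(a_+)-s,u(a_-)+s])$. The last interval does not depend on $Y_i$, so \eqref{eq:osc} gives \eqref{eq:Omega}.
\end{proof}

When $S'$ is the full sample we write $f_{-i}$, $u_i$, $\hat u_i$ and $\Omega_i$ for $f_S$, $u$, $\hat u$ and $\Omega$. The sum rule in $\mathbb R^n$ gives numbers $\alpha_i\in\partial\ell(Z_i,\hat u_i)$ such that
\begin{equation}\label{eq:kkt}
f^\gamma\ \text{ minimizes }\ \sum_{i=1}^n\alpha_if(X_i)+R^\gamma(f)\ \text{ over }\FF .
\end{equation}
These multipliers are used only in pathwise inequalities, so no measurable selection is needed.

\subsection{Proof of Lemma \ref{lem:lin}}

\emph{The score equation.} Let $\nu=n^{-1/2}\sum_i\alpha_i\phi(X_i)-P[\gamma\phi]$, and let $\|h\|=s\in(0,r]$. Compare $f^\gamma$ with $f_h$ in \eqref{eq:kkt}. Since $\alpha_i\hat u_i\ge\ell(Z_i,\hat u_i)$,
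\[
-C\Delta\le\min G^\gamma\le\sum_i\alpha_i\hat u_i+R^\gamma(f^\gamma)\le\sqrt n\ip\nu h+\Delta+\sqrt n\,s^2 .
\]
Hence $\|\nu\|\le s+C\Delta/(s\sqrt n)$. Take $s=\min(r,\delta_n^{1/2})$. Since $|\alpha_i-\psi(Z_i,u_i)|\le\Omega_i(0)$, Lemma \ref{lem:loo} yields
\begin{equation}\label{eq:score}
\E\Big\|n^{-1/2}\sum_i\psi(Z_i,u_i)\phi(X_i)-P[\gamma\phi]\Big\|=o(1).
\end{equation}

\emph{The drift.} Put
\[
\chi(z,f)=\{\psi(z,f(x))-\psi(z,0)\}\phi(x),\qquad\bar\chi(f)=P\chi(\cdot,f),\qquad\zeta=\chi-\bar\chi ,
\]
and $\xi_i=\zeta(Z_i,f_{-i})$. The normalized sum in \eqref{eq:score} equals
\[
W_n+n^{-1/2}\sum_i\bar\chi(f_{-i})+n^{-1/2}\sum_i\xi_i .
\]
Assumption A gives $\|\bar\chi(f)-\bar\chi(f')\|\le K\|f-f'\|_2$ and $\|\bar\chi(f)-Tf\|\le K\|f\|_2^2$. By Lemmas \ref{lem:loc} and \ref{lem:loo}, the middle term differs from $\sqrt nTf^\gamma$ by at most $C(\delta_n^{1/2}+\delta_n)$ in mean norm. It remains to show that
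\begin{equation}\label{eq:var}
\E\Big\|n^{-1/2}\sum_i\xi_i\Big\|^2=\E\|\xi_1\|^2+(n-1)\E\ip{\xi_1}{\xi_2}=o(1).
\end{equation}

\emph{The variance.} By \eqref{eq:osc}, $\E\|\xi_1\|^2\le C\E|u_1|=o(1)$. Let $S=\{3,\dots,n\}$ and $\xi_j'=\xi_j-\zeta(Z_j,f_S)$ for $j=1,2$. Integrating over $Z_2$ shows that $\E\ip{\zeta(Z_1,f_S)}{\xi_2}=0$. Integrating over $Z_1$ shows that $\E\ip{\xi_1'}{\zeta(Z_2,f_S)}=0$. Thus $\E\ip{\xi_1}{\xi_2}=\E\ip{\xi_1'}{\xi_2'}$.

Write $N_1(f)=|f(X_1)|+\|f\|_2$. With $f_{S,a}$ the path of Appendix A.1 for $i=2$, define
\[
t_1=N_1(f_{S\cup\{2\}}-f_S),\qquad\tau_1=\sup_{a_-\le a\le a_+}N_1(f_{S,a}-f_S),
\]
and $\omega_1(t)=\osc(Z_1,[f_S(X_1)-t,f_S(X_1)+t])$. Define $t_2,\tau_2,\omega_2$ by exchanging the indices $1$ and $2$. We claim that
\begin{equation}\label{eq:tau}
\E t_1^2+\E\tau_1^2\le C\delta_n/n .
\end{equation}
For $t_1$ this follows from Lemma \ref{lem:loo}, since $X_1$ is independent of $Z_2,\dots,Z_n$. For $\tau_1$, take a partition $(a_k)$ of $[a_-,a_+]$ that contains $0$, and condition on $Z_2,\dots,Z_n$. By Minkowski's inequality, \eqref{eq:mono} and the Cauchy--Schwarz inequality, the conditional $L_2$ norm of $\max_kN_1(f_{S,a_k}-f_S)$ is at most
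\[
2\sum_k\|f_{S,a_k}-f_{S,a_{k-1}}\|_2\le2\Big\{\frac{(a_+-a_-)\Gamma}{2\sqrt n}\Big\}^{1/2}.
\]
Refine the partition, using continuity of the path and monotone convergence. This gives $\E\tau_1^2\le C\E\Gamma/\sqrt n$, and \eqref{eq:tau} follows.

Assumption B gives $\|\xi_j'\|\le2Kt_j+1\{Z_j\in E_0\}\,\omega_j(t_j)$. By \eqref{eq:mult}, $Z_2\in E_0$ implies $t_1\le\tau_1$, and $Z_1\in E_0$ implies $t_2\le\tau_2$. Consequently
\[
\|\xi_1'\|\|\xi_2'\|\le4K^2t_1t_2+2K\omega_1(t_1)\tau_2+2K\omega_2(t_2)\tau_1+\omega_1(\tau_1)\omega_2(\tau_2).
\]
Here $t_j$ does not depend on $Y_j$, and $\tau_1,\tau_2$ depend on neither $Y_1$ nor $Y_2$. Given $X_1,X_2,Z_3,\dots,Z_n$, the variables $Y_1$ and $Y_2$ are independent. We may therefore integrate out each factor $\omega_j$ by \eqref{eq:osc}, and obtain
\[
\E\|\xi_1'\|\|\xi_2'\|\le4K^2\,\E[(t_1+\tau_1)(t_2+\tau_2)]\le C\delta_n/n .
\]
This proves \eqref{eq:var}. \qed

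\subsection{Proof of Lemma \ref{lem:resp}}

Superscripts $\gamma$ and $0$ distinguish the two problems. Compare $f^\gamma$ and $f^0$ in each instance of \eqref{eq:kkt} and add. By monotonicity of $\partial\ell(Z_i,\cdot)$,
\[
\sum_i|\alpha_i^\gamma-\alpha_i^0|\,|\hat u_i^\gamma-\hat u_i^0|=\sum_i(\alpha_i^\gamma-\alpha_i^0)(\hat u_i^\gamma-\hat u_i^0)\le b_\gamma .
\]
In particular $b_\gamma\ge0$. Put $s_i=2|\gamma(X_i)|/(\kappa\sqrt n)$. If $|\hat u_i^\gamma-\hat u_i^0|<s_i$, then $|\alpha_i^\gamma-\alpha_i^0|\le\Omega_i^0(s_i)$. Hence
\[
\sum_is_i|\alpha_i^\gamma-\alpha_i^0|\le b_\gamma+\sum_is_i\Omega_i^0(s_i).
\]
Replacing the multipliers by leave-one-out scores, we get
\begin{equation}\label{eq:resp}
\sum_is_i|\psi(Z_i,u_i^\gamma)-\psi(Z_i,u_i^0)|\le b_\gamma+\sum_is_i\{\Omega_i^0(s_i)+\Omega_i^0(0)+\Omega_i^\gamma(0)\}.
\end{equation}
By Lemma \ref{lem:loo} and $s_i\le C/\sqrt n$, the right side has mean at most
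\[
\E b_\gamma+16K\kappa^{-2}\|\gamma\|_2^2+C\delta_n .
\]
On the left side, integrate the $i$th absolute value over $Y_i$. Since $\psi$ is monotone, the result is
\[
|m(X_i,u_i^\gamma)-m(X_i,u_i^0)|\ge\kappa|u_i^\gamma-u_i^0|-K(u_i^\gamma)^2-K(u_i^0)^2 .
\]
By Lemma \ref{lem:loo} again, the left side of \eqref{eq:resp} has mean at least
\[
2\sqrt n\,\E P|\gamma(f_{-1}^\gamma-f_{-1}^0)|-C\delta_n\ge2\E b_\gamma-C(\delta_n^{1/2}+\delta_n).
\]
Since $\E b_\gamma$ is finite, the lemma follows. \qed

\subsection{Proof of Proposition \ref{prop:sharp}}

\emph{First statement.} Choose $\eta>0$ with $(q-1)(1+\eta)<1$. Let $v_k$ be proportional to $k^{-1-\eta}$ with $\sum_kv_k=1$, and let $(e_k)$ be an orthonormal basis. Put $\epsilon_1=1$, let $Y,\epsilon_2,\epsilon_3,\dots$ be independent random signs, and set $X=\sum_k\sqrt{v_k}\,\epsilon_ke_k$. Take $\Theta$ to be the unit ball, $\theta_0=0$, $U=(-2,2)$, and
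\[
\ell(z,u)=\int_0^um(s)\,ds-yu,\qquad m(u)=u+|u|^q/8\quad(u\in U).
\]
Extend $m$ affinely outside $U$ as a $C^1$ function. Then $\frac12\le m'\le\frac32$ and $V=\operatorname{diag}(v_k)$. The assumptions hold as stated, with $E_0=\emptyset$, $a_\pm=\pm\frac12$ and $\kappa=\frac14$.

Write $\hat f=\ip\cdot{\hat\theta_n}$ and $\bar g=P_n[YX]$. The coordinates of $\bar g$ are $\sqrt{v_k/n}\,\zeta_k$, where the $\zeta_k$ are i.i.d., $\E\zeta_k^2=1$, and $\E|\zeta_k|\ge3^{-1/2}$ by Khintchine's inequality. Let $d=\lfloor n^{1/(2+\eta)}\rfloor$, so that $v_d\asymp d/n$. For a small constant $t\le\frac18$, the point
\[
\theta=t\sum_{d<k\le2d}\frac{\operatorname{sgn}\zeta_k}{\sqrt{nv_k}}\,e_k
\]
lies in $\Theta$. The empirical Gram matrix of $(\epsilon_k)_{d<k\le2d}$ is within $O_P(d/\sqrt n)=o_P(1)$ of the identity in Frobenius norm. With probability tending to one, therefore,
\[
-\ip{\bar g}{\hat\theta_n}\le F_n(\hat\theta_n)\le P_n\ip X\theta^2-\ip{\bar g}\theta\le\frac{2t^2d}n-\frac{td}{2n}\le-\frac{td}{4n}.
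\]
On the other hand, splitting the coordinates at $D=\lceil d\log n\rceil$ gives
\[
\ip{\bar g}{\hat\theta_n}\le O_P(\sqrt{D/n})\,\|\hat f\|_2+O_P(D^{-\eta/2}n^{-1/2}),
\]
and the last term is $o_P(d/n)$. Hence $\|\hat f\|_2\ge\sqrt{d/n}/\log n$ with probability tending to one. Since $q(1+\eta)<2+\eta$, we have $\sqrt n\|\hat f\|_2^q\to\infty$ in probability. Khintchine's inequality, applied to $Y\hat f(X)$, shows that $\sqrt nP|\hat f|^q\to\infty$ in probability too.

Optimality on the unit ball and the inequality $um(u)\ge0$ give
\[
\|\nabla F_n(\hat\theta_n)\|\le-\ip{\nabla F_n(\hat\theta_n)}{\hat\theta_n}\le\|\bar g\|=O_P(n^{-1/2}).
\]
The first coordinate yields $P_nm(\hat f)=O_P(n^{-1/2})$. By \eqref{eq:contr} the same holds for
\[
Pm(\hat f)=\sqrt{v_1}\ip{\hat\theta_n}{e_1}+\tfrac18P|\hat f|^q .
\]
Thus $\sqrt n\ip{\hat\theta_n}{e_1}\to-\infty$ in probability.

\emph{Second statement.} Write $V=\operatorname{diag}(v_k)$ in an orthonormal basis $(e_k)$ whose signs are chosen so that $\theta^*_k\ge0$. Since $(\theta_k^*/v_k)\notin\ell_2$, there is $\theta_0$ with nonnegative coordinates, $\|\theta_0\|\le1$ and $\sum_k\theta_k^*\theta_{0k}/v_k=\infty$. Let $X=e_k$ with probability $v_k$, and let $Y=\ip X{\theta_0}+\varepsilon$ with an independent random sign $\varepsilon$. Take $\rho(z,u)=\frac12(y-u)^2$, $\Theta=\{\|\theta\|\le2\}$ and $J_n=\frac\lambda2\|\theta\|^2$ with $\lambda=t/\sqrt n$.

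Let $\hat v_k$ be the empirical frequency of $e_k$. The unconstrained minimizer has coordinates $\hat v_k\theta_{0k}/(\hat v_k+\lambda)+N_k$, where $N_k=P_n[\varepsilon\ip X{e_k}]/(\hat v_k+\lambda)$. For fixed $t>0$,
\[
\E\|N\|^2\le t^{-2}\sum_k\min(\lambda,v_k)\to0,\qquad B_n:=t\sum_k\frac{\theta_k^*\theta_{0k}}{\hat v_k+\lambda}\to\infty\ \text{ a.s.},
\]
the second limit by Fatou's lemma. By a diagonal argument, $\|N\|\to0$ and $B_n\to\infty$ in probability along some sequence $t=t_n\downarrow0$. With this choice all our assumptions hold, and the constraint is inactive with probability tending to one. On that event,
\[
\sqrt n\ip{\hat\theta_n-\theta_0}{\theta^*}=-B_n+\sqrt n\ip N{\theta^*}.
\]
The last term is symmetrically distributed. So the left side is at most $-B_n$ with probability at least $\frac12-o(1)$, and it is not tight. \qed

\end{document}
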